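# Optimal Transport: The Limits of Probabilistic Approximation by Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sommerfeld, Schrieber, Zemel and Munk approximate transport distances by solving $B$ random subproblems of size $S$ and averaging. The error is dominated by a bias that averaging leaves untouched. We ask whether it can be removed by computing something else from each subsample. In dimension $D\ge3$ we show that every function of the subsample has worst-case bias at least $S^{-\min(p,2)/D-o(1)}$ for $W_p^p$. Hence, for the earth mover's distance in dimension $D\ge3$, and for every $p$ in dimension $D\ge4$, a single call of an exact solver has the optimal error exponent, even against arbitrary debiasing with unlimited repetitions. More generally, we determine the best possible error as a function of both $S$ and $B$, up to a factor $S^{o(1)}$, for all $D$ and $p$ except $D=2$, $p<2$.

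## 1 Introduction

Optimal transport compares probability measures through the geometry of the space that carries them. This makes it a natural tool for images and point clouds, but the linear programs involved are large. It is therefore common to work with random subsamples of the measures.

### 1.1 Computation

Sommerfeld et al. (2019) draw $S$ points from each measure, solve the small problem exactly, and average $B$ independent results. Their central question is how large $S$ must be for a given accuracy. Their bound on the expected error does not improve with $B$, and their experiments point to the bias as the reason.

This suggests correcting the bias on each subsample and letting the repetitions absorb the added variance. For the total variation distance to a known measure on $N$ points, the strategy works. Polynomial approximation, as in Jiao et al. (2018), lowers the bias from order $\sqrt{N/S}$ to order $\sqrt N/S$. For transport costs, centering and extrapolation have been proposed (Papp and Sherlock, 2022; Genans and Wintenberger, 2026). To our knowledge, it has remained open what such corrections can achieve in the worst case.

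### 1.2 Contribution

We allow an arbitrary function of the subsample in place of the solver, and show the following.

a) In dimension $D\ge3$ the bias is at least $S^{-\min(p,2)/D-o(1)}$, even if one measure is known (Theorem 2).

b) Approximating the earth mover's distance between three-dimensional images with $N$ voxels to within one voxel width requires $S\ge N^{1-o(1)}$, for every $B$ (Corollary 1).

c) The obstruction persists under adaptive, and even quantum, access to the masses (Corollary 2).

d) In low dimensions repetitions do help, but only through $\log B$. We find the trade-off (Theorem 3).

## 2 Problem and Algorithm

**Wasserstein distance.** Let $\mathcal X=[0,1]^D$ and $p\ge1$. For finitely supported probability measures $r,s$ on $\mathcal X$, let $W_p^p(r,s)$ be the minimum of $E|X-Y|^p$ over all couplings of $X\sim r$ and $Y\sim s$. Throughout,
$$\alpha=\min(p,2),\qquad \beta=\min(1,\alpha/D).$$
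Constants $c,C>0$ may change between occurrences. In the statements of Section 3 they depend only on $D$, $p$ and, where it appears, $\gamma$.

### 2.1 Approximating the Wasserstein Distance

A *kernel* is any function $h:\mathcal X^S\times\mathcal X^S\to\mathbb R$. We do not restrict its magnitude or its running time.

> **Algorithm 1** (subsampling with kernel $h$)
>
> 1. For $i=1,\dots,B$, draw $X_1,\dots,X_S\sim r$ and $Y_1,\dots,Y_S\sim s$, all independently, and set $h_i=h(X_1,\dots,X_S,Y_1,\dots,Y_S)$.
> 2. Return $\hat W_h=B^{-1}\sum_i h_i$.

The *plug-in kernel* is $W_p^p(\hat r_S,\hat s_S)$, with $\hat r_S,\hat s_S$ the empirical measures. For $p=1$ this gives the scheme of Sommerfeld et al.; for $p>1$ they average its $p$-th root. Other kernels include Sinkhorn divergences, minibatch losses (Fatras et al., 2021), and all jackknife, bootstrap and Richardson corrections computed within a subsample. Randomized kernels gain nothing, by Jensen's inequality. The best achievable error is
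$$\mathcal R(S,B)=\inf_h\ \sup_{r,s}\ \big(E|\hat W_h-W_p^p(r,s)|^2\big)^{1/2}.$$

## 3 Theoretical results

The expectation of a kernel is a polynomial of degree at most $S$ in the masses of $r$. Bounding the bias is thus a problem of polynomial approximation.

**Related work.** The plug-in kernel has error $S^{-\min(\beta,1/2)}$, up to a logarithm when $\beta=1/2$ (Chizat et al., 2020; Manole and Niles-Weed, 2024; Hundrieser et al., 2024). Closest to our results are the minimax lower bounds of order $(n\log n)^{-\alpha/D}$ for $n$ observations, due to Niles-Weed and Rigollet (2022) and Manole and Niles-Weed (2024). Recent extensions are given by Kato and Wang (2026) and Leung et al. (2026).

These bounds apply to Algorithm 1 with $n=SB$, so they vanish as $B\to\infty$. Their hard instances imitate total variation, whose bias can be reduced. A different construction is therefore needed. Azarmehr et al. (2025) prove query lower bounds in another model, in which the metric itself is unknown.

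### 3.1 Bias

Call two laws on $\mathbb R^n$ *$t$-equivalent* if they give the same expectation to every polynomial of degree less than $t$. On $\{0,1\}^n$ this means equal marginals on every set of fewer than $t$ coordinates. Our main construction is the following.

**Theorem 1.** *Let $D\ge3$ and $\gamma>0$. For every $t\ge2$ and $\theta\in(0,1]$ there are probability measures $s$ and*
$$r_x=r_0+\lambda\sum_{i=1}^n x_i(\delta_{z_i}-\delta_{z_i'}),\qquad x\in\{0,1\}^n,$$
*on a common set of at most $Ct^{1+\gamma}$ points of $\mathcal X$, with $\lambda>0$, all $z_i,z_i'$ distinct and $|r_x-r_0|\le\theta r_0$, and there are $t$-equivalent laws $\pi_0,\pi_1$ of $x$, such that*
$$\big|E_{\pi_1}W_p^p(r_x,s)-E_{\pi_0}W_p^p(r_x,s)\big|\ge c\,\theta\,t^{-\alpha/D-\gamma}.\tag{1}$$

The proof is in the appendix. The bound on the bias follows at once.

**Theorem 2.** *Let $D\ge3$ and $\gamma>0$. For every $S$ and every kernel $h$ there are $r,s$, on at most $CS^{1+\gamma}$ points, such that for all $B$*
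$$\big|E\hat W_h-W_p^p(r,s)\big|\ge c\,S^{-\alpha/D-\gamma}.$$
*The ground set and the measure $s$ do not depend on $h$.*

*Proof.* Take $t=S+1$ and $\theta=1$ in Theorem 1. Under $(r_x,s)$, the expectation of $h$ is a polynomial of degree at most $S$ in $x$. It therefore has the same mean under $\pi_0$ and $\pi_1$. For some $x$, the bias is at least half the gap (1). ∎

**Corollary 1.** *Let $D\ge3$ and $p=1$. If Algorithm 1 has bias $O(N^{-1/D})$ for all pairs of measures on the regular grid of $N$ points in $\mathcal X$, then $S\ge N^{1-o(1)}$.*

*Proof.* Round the sample to the grid before applying $h$. The resulting kernel has bias $O(N^{-1/D})$ for all $r,s$, and Theorem 2 applies. ∎

**Corollary 2.** *Let $D\ge3$. Suppose an algorithm knows $s$ and a finite set carrying $r$. It may adaptively draw from $r$ or read single masses of $r$, the latter also in quantum superposition. If it finds $W_p^p(r,s)$ to within $\varepsilon$ with probability $2/3$, it makes $Q\ge\varepsilon^{-D/\alpha+o(1)}$ accesses in the worst case.*

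*Proof.* The median of $O(\log(1/\varepsilon))$ runs, clipped to $[0,D^{p/2}]$, has bias at most $2\varepsilon$. Reading a mass of $r_x$ takes $O(1)$ queries to $x$. So does a draw: sample from $r_0$, and move $z_i'$ to $z_i$ with probability $\lambda x_i/r_0(z_i')$. The output probabilities of a classical or quantum algorithm with $k$ queries are polynomials of degree at most $2k$ in $x$ (Beals et al., 2001). Now use Theorem 1 with $t=O(Q\log(1/\varepsilon))$. ∎

### 3.2 Mean squared error

Put
$$L=\min(S,\,1+\log B),\qquad \varrho(S,B)=\max\big(S^{-\beta},\ S^{-1/2}L^{1/2-\beta}\big).$$

**Theorem 3.** *For all $D,p$, all $S\ge2$ and all $B\ge1$,*
$$c\,(SL)^{-1/2}\le\mathcal R(S,B)\le C(\log S)^C\varrho(S,B).$$
*Unless $D=2$ and $p<2$, we also have, for every $\gamma>0$,*
$$\mathcal R(S,B)\ge c\,S^{-\gamma}\varrho(S,B).$$

The most common cases are as follows.

| Setting | Optimal error, up to $S^{o(1)}$ |
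|---|---|
| $p=1$, $D\ge3$ | $S^{-1/D}$ |
| $p\ge2$, $D\ge4$ | $S^{-2/D}$ |
| $p\ge2$, $D=3$ | $S^{-1/2}L^{-1/6}$ |
| $p\ge2$, $D=2$ | $S^{-1/2}L^{-1/2}$ |

**Remark 1.** In the first two rows, the plug-in kernel with $B=1$ attains the optimal exponent for every $B$. If $\log B=S^{o(1)}$, it does so for all $D$ and $p$, including $D=2$, $p<2$.

**Remark 2** (planar images). For $D=p=2$, unlimited repetitions improve the error from $S^{-1/2}$ to $S^{-1}$, up to logarithms. Reaching $S^{-1+o(1)}$ requires $B\ge\exp(S^{1-o(1)})$.

## 4 Discussion

On empirical grounds, Sommerfeld et al. advise spending the available effort on $S$ rather than on $B$. Theorem 3 shows that in the worst case this advice holds for every kernel. A correction that improves the exponent with polynomially many repetitions must use further assumptions on the measures. Methods that pool the observations of many subsamples before solving, such as the quantization of Beugnot et al. (2021), are not of the form of Algorithm 1.

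Three questions remain open. We have not removed the factor $S^{o(1)}$. For $p>1$ our rates concern the cost $W_p^p$, and the optimal rate for its root may differ. Finally, our construction draws a non-planar network in $\mathcal X$, so for $D=2$ and $p<2$ we do not know the exponent when $\log B$ is a power of $S$.

## Appendix

### A.1 Proof of Theorem 1

**Proof strategy.** We construct a minimum-cost flow problem whose optimal flow recovers a secret bit from $m$ supplies, although fewer than $m^{1-\eta}$ of them reveal nothing about it. We nest this problem across spatial scales and realize it as a Euclidean transport problem. The difficulty is to keep the influence of the bit on the cost large.

Moment-matching priors go back to Lepski et al. (1999), and the reweighting in Step 1 below follows Wu and Yang (2016). The link between secret sharing and polynomial approximation is due to Bogdanov et al. (2016). Lemma 2 is a degree amplification in the spirit of Bun and Thaler (2017), using expander matrices as in Sipser and Spielman (1996).

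**Networks.** A *network* is a finite directed multigraph. Each edge $e=(v,v')$ has a bounded interval $[c_e^-,c_e^+]$ and a cost $\tau_e\in[0,1]$. Given supplies $d=(d_v)$, a *state* consists of flows $j_e\in[c_e^-,c_e^+]$ with net outflow $d_v$ at each node, and potentials $u_v\in[0,1]$, such that
$$j_e>c_e^-\ \Rightarrow\ u_v-u_{v'}\ge\tau_e,\qquad j_e<c_e^+\ \Rightarrow\ u_v-u_{v'}\le\tau_e.\tag{2}$$
By complementary slackness, the flow of a state minimizes $\sum_e\tau_ej_e$. We denote the minimum by $\operatorname{val}(d)$.

Distinguish input nodes, output nodes and a ground node. The network *computes a map $f$ with window $w\le1$* if, for each $x$ in the finite domain of $f$ and each choice of output potentials in $[0,w]$, there is a state with

- these output potentials, and ground potential $0$;
- supplies $x_i$ at the inputs, $-f_k(x)$ at the outputs, and $0$ at all other nodes except the ground.

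Scaling all intervals scales the inputs and outputs. Networks with windows $w$ and $w'$ can be composed as follows. Multiply the costs and potentials of the second by $w$, identify its inputs with outputs of the first, and identify the grounds. A state is found by choosing one for the second network and then one for the first. The composition has window $ww'$. Outputs attached to the same node are added, and unused outputs are attached to the ground.

A *threshold gate* has one input node. Two edges lead from it to the ground, one with interval $[0,\vartheta]$ and cost $0$, the other with a large interval $[0,C]$ and cost $1$. An edge with interval $[0,a_k]$ and cost $0$ leads to output $k$. If the input lies in $[0,\vartheta]$, input potential $0$ gives a state with all outputs zero. If the input is at least $\vartheta+\sum_ka_k$, input potential $1$ gives a state with outputs $a_k$. The window is $1$. Such gates split signals and compute conjunctions.

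In the next lemma it is essential that the constants $128$ and $16$ do not depend on $t$.

**Lemma 1.** *For every integer $t\ge2$ there are $K$, $t$-equivalent laws $\nu_0,\nu_1$ on $\{0,1\}^K$, and a network with window $1/16$ that outputs $bK/128$ on the support of $\nu_b$, for $b=0,1$.*

*Proof. Step 1: two scalar laws.* The divided difference at the points $1,q,\dots,q^t$ annihilates polynomials of degree less than $t$. Its weights alternate in sign. As $q\to\infty$, the weight at $q^j$ has order $q^{-j(j-1)/2}$ relative to the weight at $1$. Normalizing the even and the odd terms gives $t$-equivalent laws $\sigma_1,\sigma_0$, with $\sigma_1(\{1\})\to1$ and $\sigma_0$ supported in $[q,\infty)$.

Under hypothesis $b$, let $Y=q^j$ with probability $q^{-j}\sigma_b(\{q^j\})$, and $Y=0$ otherwise. The two laws of $Y$ share their first $t$ moments, and
$$E_bY=1,\qquad E_0\sqrt Y\to0,\qquad E_1\sqrt Y\to1\qquad(q\to\infty).$$

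*Step 2: a random function on the hypercube.* For large $T$ put $\xi_i=\varepsilon_i\arccos(1-Y_i/T)$, $i\le T$, with independent copies $Y_i$ of $Y$ and independent uniform signs $\varepsilon_i$. For $z\in\{\pm1\}^T$ let $f(z)=\sin\langle\xi,z\rangle$. Given these variables, draw independent bits $x_z$ such that $2x_z-1$ has mean $f(z)$.

A product of fewer than $t$ values of $f$ is a linear combination of terms $e^{\mathrm i\langle\xi,k\rangle}$ with integers $|k_i|<t$. Such a term has expectation $\prod_iE\cos(k_i\xi_i)$, and $\cos(k_i\xi_i)$ is a polynomial of degree $|k_i|$ in $Y_i$. So the two laws of $x$ are $t$-equivalent.

Write $\operatorname{av}$ for the average over $z$, and define
$$\Phi_x(u)=\max_g\ \operatorname{av}\big[(2x_z-1)g(z)\big],$$
where $g$ takes values in $[0,u]$ and changes by at most $2/\sqrt T$ along each edge of the hypercube. Then $\Phi_x$ is nondecreasing and $0\le\Phi_x(u)\le u$.

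Let $\Delta_i$ denote martingale differences with respect to $z_1,z_2,\dots$, and put $\zeta=2x-1-f$. We have $\operatorname{av}f=0$, $|\Delta_if|\le|\xi_i|$ and $|\Delta_ig|\le T^{-1/2}$. Moreover $E(\Delta_i\zeta)^2\le2^{i-T}$ and $E(\operatorname{av}\zeta)^2\le2^{-T}$. Orthogonality of martingale differences gives, as $T\to\infty$,
$$E_0\Phi_x(4)\le\sqrt T\,E_0|\xi_1|+O(T^{-1/2})\longrightarrow\sqrt2\,E_0\sqrt Y.$$
For a lower bound, let $g_0=T^{-1/2}\sum_i\varepsilon_iz_i$, and let $g$ be $2+g_0$ clipped to $[0,4]$. Clipping costs at most $\operatorname{av}(|g_0|-2)_+\le\operatorname{av}g_0^2/8=1/8$. Since $\operatorname{av}[z_if]=\sin\xi_i\prod_{k\ne i}\cos\xi_k$,
$$E_1\Phi_x(4)\ge\sqrt T\,E_1|\sin\xi_1|\,(1-1/T)^{T-1}-\tfrac18\longrightarrow\tfrac{\sqrt2}{e}E_1\sqrt Y-\tfrac18.$$
We can therefore fix $q$, and then $T$, so that $E_0\Phi_x(4)<2^{-10}$ and $E_1\Phi_x(4)>1/4$.

*Step 3: removing the failure probability.* Represent the law of $x$ under hypothesis $b$ as that of $F_b(U)$, with $F_b$ a step function and $U$ uniform on $[0,1)$. With independent uniform $\omega_l$, put
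$$U_k=\sqrt2\,k^t+\sum_{l=0}^{t-1}\omega_lk^l\pmod1,\qquad k=1,\dots,R.$$
Any $t$ of these are independent and uniform, because a nonsingular integer Vandermonde matrix preserves Haar measure on the torus. By Weyl's theorem they equidistribute as $R\to\infty$. This holds uniformly in $\omega$, since Weyl's bound on exponential sums involves only the leading coefficient.

Let $\nu_b$ be the law of $(F_b(U_k))_{k\le R}$, so that $K=R2^T$. These two laws are $t$-equivalent. Let $\Phi$ be the average of the $R$ functions $\Phi_{F_b(U_k)}$. For large $R$,
$$\Phi(4)\le2^{-10}\ \text{ on }\operatorname{supp}\nu_0,\qquad\Phi(4)\ge1/4\ \text{ on }\operatorname{supp}\nu_1.$$

*Step 4: the network.* The inputs are the vertices of $R$ hypercubes. Join neighbours in both directions at cost $2/\sqrt T$. Add edges of cost $0$ from the ground to each input, and from each input to a new node, the hub. All these edges have a large interval $[0,C]$. Also join each input to the ground with interval $\{1/2\}$ and cost $0$, which reduces its supply to $x_z-1/2$.

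Leave the balance at the hub and the ground free, and let $\phi$ be the flow into the hub. Minimize the cost plus $u\phi$. By linear programming duality the minimum is $K\Phi(u)/2$. An optimal primal-dual pair satisfies (2), with potential $u$ at the hub. Using the same flow at another value $u'\ge0$ shows that
$$\Phi(u')\le\Phi(u)+2(u'-u)\phi/K.$$
If $b=0$, take $u=1/16$ and $u'=0$ to get $\phi\le K/128$. If $b=1$, take $u=1/8$ and $u'=4$ to get $\phi\ge K/64$.

Now add three edges out of the hub. Two have interval $[0,K/128]$ and cost $1/16$, and lead to the ground and to the output respectively. The third leads to the ground, with interval $[0,C]$ and cost $1/8$. If $b=0$, send $\phi$ through the first. If $b=1$, saturate the first two and send the rest through the third. In both cases (2) holds for every output potential in $[0,1/16]$. ∎

**Amplification.** In Lemma 1, $t$ is tiny compared with $K$. We now make the degree almost linear in the number of inputs.

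**Lemma 2.** *For every $\eta\in(0,1)$ there are arbitrarily large $m$, $m^{1-\eta}$-equivalent laws $\mu_0,\mu_1$ on $\{0,1\}^m$, and a network with window $w$ that outputs $ab$ on the support of $\mu_b$, where $a\le m$ and $aw\ge m^{1-\eta}$.*

*Proof.* Fix $t$ and $K$ as in Lemma 1, and let $M$ be a large multiple of $5$. There is a binary $2KM\times M$ matrix $G$, with five ones per row and $10K$ per column, such that
$$|G^\top1_A|\ge|A|\quad\text{for every set $A$ of at most $c_KM$ rows}.\tag{3}$$
Here arithmetic is modulo $2$, $|\cdot|$ is the Hamming weight, and $c_K\in(0,1)$ depends only on $K$.

To see this, split the columns into five equal groups. In each group, assign the rows to the columns at random, $10K$ to a column. Expose the ones in $k\le KM$ given rows successively. Each falls in a column already used with probability at most $10k/M$. If fewer than $2k$ do so, at least $k$ columns are hit exactly once. Thus (3) fails for some set of size $k$ with probability at most
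$$\binom{2KM}{k}2^{5k}(10k/M)^{2k}\le(6400\,eKk/M)^k.$$
For small $c_K$ these probabilities sum to less than one.

*The laws.* Let $\ell=\lceil\log_tM\rceil$. Define keys in $\{0,1\}^M$ by $\kappa^0=0$ and $\kappa^\ell=(b,\dots,b)$, with $\kappa^1,\dots,\kappa^{\ell-1}$ independent and uniform. For $1\le l\le\ell$, encode each bit $\kappa_i^l$ by independent draws from $\nu_{\kappa_i^l}$ and $\nu_{1-\kappa_i^l}$. This gives $y^l\in\{0,1\}^{2KM}$. Put
$$x^l=y^l+G\kappa^{l-1}\pmod2.$$
The input consists of $x^1$ and, for $l\ge2$, of $x^l$ and its bitwise complement. Its length $m$ lies between $2KM$ and $4KM\ell$.

For a set $A$ of rows let $\varphi_A(\kappa)=E[(-1)^{\langle1_A,y^l\rangle}\mid\kappa^l=\kappa]$, and let $\hat\varphi_A$ be its Walsh transform. Then
$$E\prod_l(-1)^{\langle1_{A_l},x^l\rangle}=\varphi_{A_\ell}(b,\dots,b)\prod_{l<\ell}\hat\varphi_{A_l}(G^\top1_{A_{l+1}}).\tag{4}$$
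The function $\varphi_A$ can depend on $\kappa_i$ only if $A$ contains at least $t$ of the positions encoding that bit.

Suppose that $\sum_l|A_l|\le c_KM$ and that (4) depends on $b$. Then $|A_\ell|\ge t$. No other factor vanishes, so by (3),
$$|A_l|\ge t\,|G^\top1_{A_{l+1}}|\ge t\,|A_{l+1}|\qquad(l<\ell).$$
Hence $|A_1|\ge t^\ell\ge M$, a contradiction. The two input laws are therefore $c_KM$-equivalent.

*The network.* Suppose the flows $\lambda y^l$ are available, as they are for $l=1$ with $\lambda=1$. Copies of the network of Lemma 1 turn them into flows $\lambda K\kappa_i^l/128$ and $\lambda K(1-\kappa_i^l)/128$.

Each bit of $y^{l+1}$ is a parity of five key bits and one input bit. It is thus a sum of $32$ disjoint conjunctions, in which each literal occurs $16$ times. Use threshold gates to split each key literal into $160K$ copies of size $\lambda'=\lambda/20480$, and each input literal into $16$ such copies. A gate with threshold $5\lambda'$ and output $\lambda'$ computes each conjunction. Adding gives $\lambda'y^{l+1}$.

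After the last decoding, add the $M$ flows representing $\kappa_i^\ell=b$. We obtain
$$a=\frac{MK}{128}\,20480^{1-\ell}\le m,\qquad w=16^{-\ell}.$$
So $aw/m\ge C_0^{-\ell}$ with an absolute constant $C_0$. Choose $t$ with $\log C_0<\eta\log t$. For large $M$, both $aw$ and $c_KM$ then exceed $m^{1-\eta}$. ∎

**Nesting the networks.** Fix a network from Lemma 2 with $m^\eta\ge50$. Constants may now depend on it.

A *connector* is an edge with cost $0$ and a large interval $[-C,C]$. If a node is replaced by a tree of connectors, every state extends, with constant potential on the tree. We may thus assume that all degrees are at most three. We may also assume that the inputs, the output and $m+1$ copies of the ground have degree one. The $i$-th ground copy has supply $-x_i$, and the last has supply $ab$.

Let $k=2\lceil m^{1/D}\rceil+1\le5m^{1/D}$. In a cube of side $k$, place $m$ unit cubes at distance at least $1$ from each other and from the boundary. Each cube has an *output terminal* and a *ground terminal*, at the centres of two fixed opposite faces. Put input $i$ and ground copy $i$ at the terminals of the $i$-th small cube. Put the output and the last ground copy at those of the large cube.

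Draw the rest of the network in the open region between the cubes, along axis-parallel polygonal paths that meet only at common nodes. This is possible because $D\ge3$: the region stays connected when finitely many segments are removed, so the paths can be routed one at a time. All but one segment of each path become connectors. Every edge is now a segment.

Let $\mathcal N_0$ be a unit cube with supplies $x$ and $-x$ at its output and ground terminals, where $x\in\{0,1\}$. Add an edge from its centre to each terminal, with interval $[0,2/\theta]$ and cost $0$. These edges carry no flow, and the centre has potential $0$.

To form $\mathcal N_j$, enlarge the drawing by $k^{j-1}$, multiply its intervals by $a^{j-1}$ and its costs by $w^{j-1}$, and insert a copy of $\mathcal N_{j-1}$ into each small cube. The new edges have *level* $j$.

Set $\pi_b^0=\delta_b$. To sample from $\pi_b^j$, draw $y\sim\mu_b$, and then draw the inputs of the copies independently from $\pi^{j-1}_{y_i}$. By composition, $\mathcal N_j$ outputs $a^jb$ with window $w^j$ on the support of $\pi_b^j$. The laws $\pi_0^j,\pi_1^j$ are $m^{(1-\eta)j}$-equivalent, by induction. Indeed, a smaller set of coordinates has at least $m^{(1-\eta)(j-1)}$ elements in fewer than $m^{1-\eta}$ copies, and its law depends on $y$ only through those copies.

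Close $\mathcal N_J$ by a path of five level-$J$ segments around its cube, from the output terminal to the ground terminal. One segment has interval $[0,a^J]$ and cost $\tau\in[0,w^J]$, and the others are connectors with interval $[-a^J,a^J]$. Choosing output potential $\tau$ gives a state in which this path carries $a^Jb$. So the concave function $\tau\mapsto\operatorname{val}$ has supergradient $a^Jb$ everywhere, and it increases by $(aw)^Jb$ over $[0,w^J]$. For one of the two endpoints, which we now fix,
$$\big|E_{\pi_1^J}\operatorname{val}-E_{\pi_0^J}\operatorname{val}\big|\ge(aw)^J/2.\tag{5}$$

For an edge $e$, let $\lambda_e$ be the minimum of its length $|e|$ and its distance to the edges it does not meet. For $e$ of level $j$,
$$ck^j\le\lambda_e\le|e|\le Ck^j.\tag{6}$$
Indeed, the margins around the cubes separate $e$ from all edges whose level differs by two or more, and from the other cubes of level $j$. The remaining pairs form finitely many configurations up to similarity. Edges that meet differ in level by at most one.

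**From networks to transport problems.**

**Lemma 3.** *There is an absolute constant $\epsilon>0$ with the following property. Let $\psi$ be convex, with $\psi(z)/|z|^\alpha\to1$ as $z\to0$. Consider a network whose edges are axis-parallel segments meeting only at common endpoints, in a set whose diameter is sufficiently small in terms of $\psi$. Put*
$$\rho_v=\epsilon\min_{e\ni v}\lambda_e,\qquad\sigma=\epsilon\min_v\rho_v^\alpha.$$
*One can place at most $|e|/\min(\rho_v,\rho_{v'})$ sources and sinks, each of mass $c_e^+-c_e^-$, inside each edge $e=(v,v')$, so that the following holds. Let $d$ admit a state, and make each node $v$ a source of mass*
$$d_v+\sum_{e\text{ into }v}c_e^+-\sum_{e\text{ out of }v}c_e^-.\tag{7}$$
*Then the optimal transport cost for the ground cost $\psi(\text{source}-\text{sink})$ equals $\sigma\operatorname{val}(d)$ plus an affine function of $d$.*

*Proof.* Take the diameter so small that $\psi(z)^{1/\alpha}=(1+O(\epsilon))|z|$ for all relevant $z$. Interpolate $\rho$ linearly along $e$. Then $\rho\le\epsilon\lambda_e$, and its slope is at most $\epsilon$. Choose an even integer $n_e$ within $1$ of $\int_eds/\rho\ge1/\epsilon$. Let $\rho_0,\dots,\rho_{n_e}$ be the values of $\rho$ at points equally spaced for $ds/\rho$. They satisfy
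$$\rho_i/\rho_{i-1}=1+O(\epsilon),\qquad\sum_{i\ge1}\rho_i=(1+O(\epsilon))|e|.$$

For $\vartheta\in[1/2,2]$ define weights $\omega_i=(\vartheta\rho_i)^\alpha/2$, except that $\omega_i=\rho_i^\alpha/2$ at the two ends. Starting from $z_0=v$, place $z_1,z_2,\dots$ successively along the line of $e$. Points of even index are sources, and points of odd index are sinks. Choose each step so that the cost between $z_{i-1}$ and $z_i$ is $\omega_{i-1}+\omega_i$, plus $\sigma\tau_e$ if $i=1$.

Since $\psi$ increases strictly along rays, the total length is continuous in $\vartheta$. It equals $\vartheta|e|(1+O(\epsilon))$. Hence some $\vartheta=1+O(\epsilon)$ gives $z_{n_e}=v'$. Step $i$ then has length $(1+O(\epsilon))\rho_i$.

Given a state, let each source on $e$ send $j_e-c_e^-$ to the next point on $e$ and $c_e^+-j_e$ to the previous one, where these exist. This plan has the prescribed marginals. In particular, the masses (7) are nonnegative. The weights telescope along each edge, so its cost is
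$$\sigma\operatorname{val}(d)+\tfrac12\sum_v\rho_v^\alpha d_v+\text{const}.$$

To prove optimality, put $U=\sigma u_v$ at node $v$, and $U=\sigma\max(u_v-\tau_e,u_{v'})$ at the interior points of $e$. Give sources the dual value $\omega+U$ and sinks the value $\omega-U$. For consecutive points the dual constraint holds. By (2), it holds with equality whenever mass is sent.

Now take a source and a sink that are not consecutive, and let $\bar\rho$ be the larger of their values $\rho_i$. If they lie on disjoint edges, their distance is at least $\bar\rho/\epsilon$. Otherwise they are joined by an odd number of steps, hence at least three, along a path with at most one right angle. Their distance is then at least $(3/\sqrt2-O(\epsilon))\bar\rho\ge2\bar\rho$. In both cases the cost is at least $(2-O(\epsilon))\bar\rho^\alpha$, whereas the dual values sum to at most $(1+O(\epsilon))\bar\rho^\alpha$. The dual solution is therefore feasible, and the plan is optimal. ∎

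**Conclusion of the proof.** For $p\le2$ take $\psi(z)=|z|^p$. For $p>2$ we translate one measure, a device also used in the minimax bounds cited in Section 3. Fix a vector $y$ of length $1/4$, and put
$$\psi(z)=|Az+y|^p-|y|^p-p|y|^{p-2}\langle y,Az\rangle,$$
with the matrix $A$ chosen so that $\nabla^2\psi(0)=2I$. Apply $A$ to all points and translate the sinks by $-y$. The transport cost for $|\cdot|^p$ then differs from that for $\psi$ by a linear function of the masses.

Shrink the closed network by the factor $ck^{-J}$, apply Lemma 3, and place the result near the centre of $\mathcal X$. By (6), each edge carries $O(1)$ points and $\sigma\ge ck^{-\alpha J}$. There are $O(m^J)$ points in all. Since $a\le m$, the total mass is at most
$$C\Big(m^J/\theta+\sum_{j=1}^Jm^{J-j}a^j\Big)\le CJm^J/\theta.$$

Only the masses at the level-$0$ terminals depend on $x$, and they do so through $\pm x_i$. When $x$ admits a state, these masses are at least $2/\theta$, because of the idle edges. So they are at least $1/\theta$ at $x=0$. Normalizing gives measures $r_x$ and $s$ of the stated form.

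Let $J$ be minimal with $m^{(1-\eta)J}\ge t$, and put $\pi_b=\pi_b^J$. Affine functions of $x$ have equal means under these two laws. By (5), the gap in (1) is at least
$$c\,\theta\,k^{-\alpha J}(aw/m)^J/J\ \ge\ c\,\theta\,50^{-J}m^{-J(\alpha/D+\eta)}\ \ge\ c\,\theta\,m^{-J(\alpha/D+2\eta)}.$$
Since $m^J\le m\,t^{1/(1-\eta)}$, the theorem follows by taking $\eta$ small. ∎

### A.2 Proof of the lower bounds in Theorem 3

Let $h$ have worst-case root mean squared error $R$. Its bias is then at most $R$, and its variance at most $BR^2$. Put $t=\lceil L\rceil+1$ and $\theta^2=t/(e^3S)\le1$.

Consider a family $r_x=(1+g_x)r_0$, with $g_x$ linear in $x$ and $|g_x|\le\theta$. The likelihood ratio of a subsample is
$$\sum_{A\subset\{1,\dots,S\}}\ \prod_{j\in A}g_x(X_j).$$
The summands are orthogonal under $r_0$. Those with $|A|<t$ have equal means under any two $t$-equivalent laws of $x$. If $L=S$ there are no others. If $L<S$, the sum of the others has squared norm at most
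$$\sum_{k\ge t}\binom Sk\theta^{2k}\le\sum_{k\ge t}e^{-2k}\le1/B.$$
By the Cauchy–Schwarz inequality, the means of $h$ under the two laws differ by at most $2R$. So the means of $W_p^p(r_x,s)$ differ by at most $4R$.

For $D\ge3$, Theorem 1 now gives $R\ge cS^{-1/2}L^{1/2-\beta-\gamma}$, and Theorem 2 gives $R\ge cS^{-\beta-\gamma}$.

For arbitrary $D$, let $r_x$ have masses $(1\pm\theta x)/2$ at two points at distance one, where $x\in[-1,1]$, and let $s=r_0$. Then $W_p^p(r_x,s)=\theta|x|/2$. By Bernstein's theorem, $|x|$ is at uniform distance at least $c/t$ from the polynomials of degree less than $t$. By duality, there are $t$-equivalent laws whose first absolute moments differ by at least $c/t$. Thus $R\ge c(SL)^{-1/2}$. This equals $c\varrho(S,B)$ when $\beta=1$, which covers $D=1$ and $D=2$, $p\ge2$. ∎

### A.3 Proof of the upper bound in Theorem 3

We write $\lesssim$ for inequality up to a factor $C(\log S)^C$, and $rf=\int f\,dr$. We may assume $S\ge24$. We may also round all observations to a grid of mesh $1/S$, which changes the cost by $O(1/S)$.

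**Dual potentials.** Let $\mathcal F$ consist of the functions $\inf_{y\in\mathcal X}\{|x-y|^p-\phi(y)\}$ with $|\phi|\le D^{p/2}$. They are uniformly bounded and Lipschitz. Kantorovich duality gives
$$W_p^p(r,s)=\sup\{rf+sf':\ f,f'\in\mathcal F,\ f(x)+f'(y)\le|x-y|^p\}.\tag{8}$$

Let $\mathcal C$ be the class of convex $1$-Lipschitz functions $\mathcal X\to[-1,1]$. For $0<\epsilon\le1$,
$$\text{each $f\in\mathcal F$ is within $\epsilon^\alpha$ of $C\epsilon^{\alpha-2}(g-g')$ for some }g,g'\in\mathcal C.\tag{9}$$
For $p\ge2$ this holds because the cost has bounded Hessian, so that $f$ is semiconcave. For $p<2$, first replace the cost by $(|x-y|^2+\epsilon^2)^{p/2}$, whose Hessian is at most $p\epsilon^{p-2}I$.

In the uniform norm, the logarithm of the $u$-covering number of $\mathcal C$ is at most $Cu^{-D/2}$ (Bronshtein, 1976). By (9), that of $\mathcal F$ is at most $Cu^{-1/\beta}$. Dudley's entropy bound and the bounded differences inequality now give the known plug-in error $\lesssim S^{-\min(\beta,1/2)}$. This suffices if $\beta\le1/2$ or $B\le S^4$.

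Assume from now on that $\beta>1/2$, so $D\le3$, and that $B>S^4$. We first represent $\mathcal F$ by linear features, and then show that a kernel can imitate a very accurate observation of their means. Below, $\Gamma$ is a standard Gaussian vector.

**Lemma 4.** *For $1/S\le\eta\le1$ there are $\Psi:\mathcal X\to\mathbb R^d$ with $|\Psi|\le1$, and vectors $a_f\in\mathbb R^d$, such that*
$$\sup_{f\in\mathcal F}\|f-\langle a_f,\Psi\rangle\|_\infty\lesssim\eta,\qquad E\sup_{f\in\mathcal F}|\langle a_f,\Gamma\rangle|\lesssim\eta^{1-1/\beta}.$$

*Proof.* By rescaling, it is enough to have $|\Psi|\lesssim1$. For $D=1$, use the Haar functions of height one down to scale $1/S$. The coefficients of a bounded Lipschitz function have $\ell_1$-norm $O(\log S)$, which proves the claim.

Let $D\in\{2,3\}$, and let $\delta_0\le1$ be a power of two of order $\eta^{2/\alpha}$. By (9), it suffices to treat $g\in\mathcal C$, with bounds $\delta_0$ and $\delta_0^{1-D/2}$ on the right-hand sides.

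*Smoothing.* Let $g^*(y)=\max_{x\in\mathcal X}\{\langle x,y\rangle-g(x)\}$. Extend $g$ to $\mathbb R^D$ by $g(x)=\max_{|y|\le1}\{\langle x,y\rangle-g^*(y)\}$. Following the idea of the entropic barrier of Bubeck and Eldan (2015), put
$$g_\delta(x)=\delta\log\int_{|y|\le1}e^{(\langle x,y\rangle-g^*(y))/\delta}\,dy\quad(\delta\le1),\qquad g_2=0.$$
On bounded sets $|g_\delta-g|\le C\delta\log(2/\delta)$ for $\delta\le1$. Also $|\nabla g_\delta|\le1$ and $0\le\nabla^2g_\delta\le I/\delta$. Directional derivatives of $g_\delta/\delta$ are cumulants of log-concave random variables. The central moments of such variables are bounded by constant multiples of powers of their standard deviation, so
$$|\partial_v^kg_\delta/\delta|\le C(\partial_v^2g_\delta/\delta)^{k/2},\qquad k=3,4.\tag{10}$$

*Localization.* Fix a dyadic $\delta\in[\delta_0,1]$ and let $Q_x=I+\nabla^2(g_\delta+g_{2\delta})(x)/\delta$. The case $k=3$ of (10) is self-concordance. It implies $Q_x/2\le Q_{x'}\le2Q_x$ whenever $|Q_x^{1/2}(x'-x)|\le c$ (Nesterov and Nemirovskii, 1994, Theorem 2.1.1).

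Such a slowly varying metric admits a cover of bounded overlap by ellipsoids of this form, with centres $x_i$. It also admits a subordinate partition of unity $(\chi_i)$ whose derivatives are bounded in the coordinates $Q_{x_i}^{1/2}(x-x_i)$ (Hörmander, 1983, Theorem 1.4.10). Keep the ellipsoids that meet $\mathcal X$. They lie in $[-1,2]^D$.

In these coordinates $|g_\delta-g_{2\delta}|/\delta\lesssim1$. The derivatives of orders two to four of $(g_\delta-g_{2\delta})/\delta$ are bounded by (10), and the first is $\lesssim1$ by interpolation. Hence
$$\chi_i\,(g_\delta-g_{2\delta})=\delta'\varphi_i\big(Q_{x_i}^{1/2}(\cdot-x_i)\big),\qquad\delta'\lesssim\delta,\tag{11}$$
where $\varphi_i$ is supported in the unit ball and $\|\varphi_i\|_{C^4}\le1$.

*The atoms.* Let $H$ be the Sobolev space of order $D/2$ on the torus $(\mathbb R/10\mathbb Z)^D$. Put $\sigma(Q)=\|Q\|^{D/4}(\det Q)^{-1/4}$. For $Q\ge I$ and $\varphi$ supported in the unit ball, interpolation between $L^2$ and $H^2$ gives
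$$\|\varphi(Q^{1/2}(\cdot-x))\|_H\le C\sigma(Q)\|\varphi\|_{C^2}.$$
Let $\mathcal A$ be the set of functions $\varphi(Q^{1/2}(\cdot-x))/\sigma(Q)$, with $\varphi$ as in (11), $x\in[-1,2]^D$ and $I\le Q\le3\delta_0^{-2}I$. It is bounded in $H$.

The dependence on $(x,Q)$ is Lipschitz, with a constant polynomial in $S$. The unit ball of $C^4$ has entropy $O(u^{-D/2})$ in $C^2$. So $\mathcal A$ has entropy $O(\log(S/u)+u^{-D/2})$ in $H$. Since $D<4$, Dudley's bound shows that its Gaussian width is $\lesssim1$.

*Summing the coefficients.* Let $\Delta(x)$ be the Jacobian determinant of $x\mapsto x+\nabla(g_\delta+g_{2\delta})(x)$. This map is injective and moves points by at most $2$, so $\int_{[-1,2]^D}\Delta\le C$. Its derivative has all eigenvalues at least one, so $\|Q_x\|\le\Delta/\delta$ and $\det Q_x\le\Delta/\delta^D$. Using bounded overlap and $D\le3$,
$$\sum_i\sigma(Q_{x_i})\le C\int\sigma(Q_x)\sqrt{\det Q_x}\,dx\le C\delta^{-D/2}\int\Delta^{(D+1)/4}\le C\delta^{-D/2}.$$
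Now sum (11) over $i$ and $\delta$. On $\mathcal X$, the function $g_{\delta_0}$ agrees with an element of $\Lambda\operatorname{conv}\mathcal A$, where $\Lambda\lesssim\delta_0^{1-D/2}$.

The $C^4$-norm of this element is polynomial in $S$. Truncating its Fourier series at a suitable power of $S$ therefore changes it uniformly by at most $\delta_0$. Truncation does not increase the Gaussian width. Let $\Psi$ list the retained trigonometric functions, normalized in $H$. Then $|\Psi|^2\le C\sum_{|k|\le S^C}(1+|k|)^{-D}\lesssim1$. ∎

The next lemma adapts the Fourier idea behind quantum gradient and mean estimation (Jordan, 2005; Cornelissen et al., 2022) to ordinary samples.

**Lemma 5.** *Let $\mathcal Z$ have at most $S^C$ elements, and let $\Psi:\mathcal Z\to\mathbb R^d$ satisfy $|\Psi|\le2$. Put $\lambda=\lfloor S/24\rfloor$ and let $0<n\le\lambda$. There is $\sigma\lesssim1/n$ with the following property. For every measurable $F:\mathbb R^d\to[-1,1]$ there is a statistic $h$ of $16\lambda$ i.i.d. observations such that $|h|\le e^{n^2/\lambda}$ and, for every law $\mu$ on $\mathcal Z$,*
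$$|E_\mu h-EF(\mu\Psi+\sigma\Gamma)|\le C/S.$$

*Proof.* Let $\chi$ be the square root of the density of $N(0,(2\sigma)^{-2}I)$. The unitary Fourier transform of $\chi(\omega)e^{\mathrm i\langle\omega,\mu\Psi\rangle}$ has as its squared modulus the density of $\mu\Psi+\sigma\Gamma$. Let
$$\Omega=\{\omega:\max_z|\langle\omega,\Psi(z)\rangle|\le n\}.$$
With $\sigma=C\sqrt{\log S}/n$, a union bound gives $\int_{\Omega^c}\chi^2\le S^{-2}$.

From observations $Z_1,\dots,Z_{8\lambda}$ form
$$V(\omega)=e^{-\lambda}\sum_{k=0}^{8\lambda}\frac1{k!}\prod_{j\le k}\big(\lambda+\mathrm i\langle\omega,\Psi(Z_j)\rangle\big).$$
On $\Omega$ we have $|V|\le e^{\sqrt{\lambda^2+n^2}-\lambda}\le e^{n^2/(2\lambda)}$, and
$$\big|EV-e^{\mathrm i\langle\omega,\mu\Psi\rangle}\big|\le\sum_{k>8\lambda}\frac{(2\lambda)^k}{k!}\le C/S.$$
Let $A$ be the Fourier transform of $\chi1_\Omega V$, and form $A'$ in the same way from the other observations. Put $h=\operatorname{Re}\int FA\overline{A'}$. Plancherel's theorem gives the bound on $|h|$. By independence, $Eh=\int F|EA|^2$. Finally, $EA$ is within $C/S$ in $L^2$ of the transform of $\chi e^{\mathrm i\langle\cdot,\mu\Psi\rangle}$. ∎

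**The kernel.** Apply Lemma 4 with $\eta=L^{-\beta}$. We may let $a_f$ depend only on the point nearest to $f$ in a minimal $\eta$-net of $\mathcal F$. The remainders $f-\langle a_f,\Psi\rangle$ then have uniform norm $\lesssim\eta$, and entropy $O(\eta^{-1/\beta}+u^{-1/\beta})$ at scale $u$.

Let $\hat r$ be the empirical measure of $8\lambda$ observations. Suppose for the moment that $r\Psi+\sigma\Gamma$ were also observed, and set
$$\tilde r(f)=\langle a_f,\,r\Psi+\sigma\Gamma\rangle+\hat r\big(f-\langle a_f,\Psi\rangle\big).$$
Take $n^2=\lambda L/50$, so that $n\le\lambda$ and $\sigma\lesssim(SL)^{-1/2}$. Lemma 4 and Dudley's bound give
$$E\sup_{f\in\mathcal F}|\tilde r(f)-rf|\lesssim\sigma\eta^{1-1/\beta}+S^{-1/2}\eta^{1-1/(2\beta)}\lesssim\varrho(S,B).$$
Define $\tilde s$ in the same way, substitute both into (8), and clip the result to $[0,D^{p/2}]$. This estimates $W_p^p(r,s)$ with expected error $\lesssim\varrho(S,B)$.

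Given $\hat r$ and $\hat s$, the estimate is a bounded function of the Gaussian observations. Apply Lemma 5 to this function, using $16\lambda$ further pairs $(X_j,Y_j)$ and the features $(\Psi(X_j),\Psi(Y_j))$. The result is a kernel with bias $\lesssim\varrho(S,B)$ and $|h|\le Ce^{L/50}\le CB^{1/50}$. Since $B>S^4$, the average of $B$ copies has standard deviation $O(1/S)$. This completes the proof. ∎
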